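\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Lower Bounds for Tensor Norm Approximation without Logarithmic Loss or Low-Degree Conjectures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang, Han and Zhang showed, under a model-specific low-degree conjecture, that the spectral norm of an order-$d$ tensor in dimension $p$ has no polynomial-time approximation with distortion $o(p^{d/4-1/2}/(\log p)^{9d/2})$. Under a second unproved hypothesis, they obtained the same bound for approximators of polynomial-threshold degree $O((\log p)^2)$. We sharpen both bounds and use neither hypothesis.

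For polynomial-threshold degree $D$, we prove unconditionally that the distortion is $\Omega_d((p/D)^{d/4-1/2})$, for every $D$ and every $d\ge3$. In particular, the degree needed for constant distortion is of order exactly $p$. For randomized polynomial-time algorithms, we rule out distortion $o(p^{d/4-1/2})$, with no logarithmic loss, assuming that planted cliques of size $o(\sqrt p)$ are hard to detect. The first result rests on a higher-moment bound for the low-degree likelihood ratio. The second rests on an order-optimal bound for the norm of the subgraph parity tensor. Both extend to the tensor cut norm.
\end{abstract}

\section{Introduction}

The operator norm of a matrix is easy to compute, but its analogue for tensors of order $d\ge3$ is hard even to approximate. To quantify this, call $f_p:\mathcal F_p\to\R_+$ an \emph{approximator} of a norm $\|\cdot\|$ on $\mathcal F_p$ if
\begin{equation}\label{eq:approx}
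\rho_{f,p}^{-1}\|T\|\le f_p(T)\le\zeta_{f,p}\|T\|,\qquad T\in\mathcal F_p,
\end{equation}
for some $\rho_{f,p},\zeta_{f,p}\ge1$. Its \emph{distortion} is $\gamma_{f,p}=\rho_{f,p}\zeta_{f,p}$.

Tang, Han and Zhang \cite{THZ} bound the distortion from below through a \emph{reverse detection--estimation gap}. They exhibit a testing problem that is conjectured to be hard, although the norm of an efficiently computable statistic separates the two hypotheses by a large factor. For the tensor spectral norm, their main theorem states that
\begin{equation}\label{eq:old}
\limsup_{p\to\infty}\gamma_{f,p}\,\frac{(\log p)^{9d/2}}{p^{d/4-1/2}}>0
\end{equation}
for deterministic polynomial-time approximators with computable factors and thresholds. It assumes a low-degree conjecture for a cumulant model. Their version of \eqref{eq:old} for low-degree approximators is also conditional: it assumes a positive answer, for that model, to Question~4.2 of \cite{KWB}. We ask whether the logarithmic factor and these two hypotheses are needed.

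\subsection{Main contributions}

\paragraph{An unconditional bound at every degree.}
Every approximator of polynomial-threshold degree at most $D$ satisfies
\[
\gamma_{f,p}\ge c_d\,(p/D)^{d/4-1/2}
\]
(Theorem~\ref{thm:ptf}). At $D\asymp(\log p)^2$, the largest degree treated in \cite{THZ}, this makes their bound unconditional and lowers the power of the logarithm from $9d/2$ to $(d-2)/2$. The bound remains nontrivial up to $D\asymp p$, where constant distortion becomes achievable.

\paragraph{No logarithmic loss in polynomial time.}
If planted cliques of size $o(\sqrt p)$ are hard to detect, then
\[
\limsup_{p\to\infty}\frac{\gamma_{f,p}}{p^{d/4-1/2}}>0
\]
for every randomized polynomial-time approximator (Theorem~\ref{thm:main}). The approximation factors need not be computable. The main step shows that a random subgraph parity tensor has norm $O_d(\sqrt p)$, which removes the logarithms from the bounds of \cite{FK,BV}.

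\paragraph{Tensor cut norm.}
Both bounds also hold for the order-$d$ cut norm (Theorem~\ref{thm:cut}), for which \cite{THZ} needs separate hypotheses.

\medskip
We do not raise the exponent $d/4-1/2$. The polynomial-time bound remains conditional, and we do not claim that its assumption follows from the cumulant conjecture.

\subsection{Related literature}

\paragraph{Tensor norms and planted cliques.}
Frieze and Kannan \cite{FK} introduced the parity tensor for $d=3$, and Brubaker and Vempala \cite{BV} treated every $d$. The link between tensor norms and planted cliques used here is theirs. The bound $O_d(\sqrt p\,(\log p)^{(3d-1)/2})$ of \cite{BV} already implies a planted-clique version of \eqref{eq:old}, with logarithmic power $(3d-1)/2$. It is the closest predecessor of Theorem~\ref{thm:main}. Worst-case hardness for smaller factors appears in \cite{HM,BBH}, and approximation algorithms in \cite{BGGLT,HKPT}.

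\paragraph{Low-degree polynomials and their thresholds.}
Kunisky, Wein and Bandeira \cite{KWB} bound the second moment of the low-degree likelihood ratio for spiked tensors. Their Theorem~4.3 uses hypercontractivity to exclude polynomial tests that have a margin and exponentially small null error. Theorem~\ref{thm:general} builds on that idea, but uses only the sign of the polynomial. Diakonikolas, Kane, Liu and Pittas \cite{DKLP} prove lower bounds for constant-error threshold tests in non-Gaussian component analysis, with slack in the parameters. Other rigorous consequences of low-degree bounds appear in \cite{HKK} and, for bounded $k$XOR refuters, in \cite{SH}.

\paragraph{Convex relaxations.}
Unconditional lower bounds on random tensors are known for sum-of-squares relaxations \cite{BGL,HKP} and for linear programs \cite{Gh}. The argument in \cite{Gh} also combines high moments with the nonnegativity of a polynomial. The approximators in Section~\ref{sec:ptf} need not be convex.

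\subsection{Notation}
The order $d\ge3$ is fixed, and $c_d,C_d$ denote positive constants that depend only on $d$. A vector is $s$-sparse if it has at most $s$ nonzero entries. We identify $T\in(\R^n)^{\otimes d}$ with its multilinear form and put
\[
\|T\|_\sigma=\sup\{|T(x^{(1)},\dots,x^{(d)})|:\ \|x^{(a)}\|_2\le1\text{ for all }a\}.
\]
The norm $\|\cdot\|_{L^m}$ is taken under the standard Gaussian law, and $H_k$ is the $k$th probabilists' Hermite polynomial. The unit sphere of $\R^s$ has an $\varepsilon$-net of size at most $(1+2/\varepsilon)^s$. Restricting one argument of a multilinear form to a $1/2$-net reduces the supremum of its absolute value by a factor of at most $2$.

\subsection{Organization}
Section~\ref{sec:pc} treats polynomial-time approximators, Section~\ref{sec:ptf} polynomial-threshold approximators, and Section~\ref{sec:cut} the cut norm. The two general reductions are proved where they are stated. The remaining proofs are in the appendix.

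\section{The Parity Tensor and the General Framework}\label{sec:pc}

\subsection{Tensor spectral norm and approximation guarantees}
For $T\in\operatorname{Sym}^d(\R^p)$, let $\|T\|_s=\sup_{\|x\|_2=1}|\langle T,x^{\otimes d}\rangle|$. A \emph{randomized} approximator satisfies \eqref{eq:approx} with probability at least $2/3$ on each input. Upper and lower certificates are the cases $\rho_{f,p}=1$ and $\zeta_{f,p}=1$.

Let $n=\lfloor p/d\rfloor$ and fix $d$ disjoint blocks of $n$ coordinates in $[p]$. For $T\in(\R^n)^{\otimes d}$, let $\iota(T)\in\operatorname{Sym}^d(\R^p)$ be determined by
\[
\langle\iota(T),x^{\otimes d}\rangle=T(x^{(1)},\dots,x^{(d)}),
\]
where $x^{(a)}$ is the $a$th block of $x$. The map $\iota$ is linear and computable in polynomial time. The maximum of $\prod_a\|x^{(a)}\|_2$ on the unit sphere is $d^{-d/2}$, so
\begin{equation}\label{eq:iota}
\|\iota(T)\|_s=d^{-d/2}\|T\|_\sigma .
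\end{equation}

\subsection{A norm gap in the planted-clique model}
Let $\mathbb Q_p^{\rm PC}$ be the law of $G(p,1/2)$. Let $\mathbb P_p^{\rm PC}$ be the law obtained by planting a clique on a uniformly random set of $k_p$ vertices. A sequence of tests \emph{strongly distinguishes} two sequences of laws if the sum of its two error probabilities tends to zero.

\begin{assumption}[Planted-clique hardness at size $k_p$]\label{ass:pc}
No randomized polynomial-time test strongly distinguishes $\mathbb P_p^{\rm PC}$ from $\mathbb Q_p^{\rm PC}$.
\end{assumption}

This assumption is already used in \cite{THZ} for sparse matrix norms. The planted-clique conjecture, in the form used for example in \cite{BB}, asserts it for every $k_p=o(\sqrt p)$.

Given a graph on $[p]$, let $A^{ab}\in\{\pm1\}^{n\times n}$ be its signed adjacency matrix between blocks $a\ne b$, with $+1$ for an edge. The multipartite parity tensor is
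\[
P_{i_1,\dots,i_d}=\prod_{a<b}A^{ab}_{i_ai_b}.
\]

\begin{theorem}[Norm of the parity tensor]\label{thm:parity}
Under $\mathbb Q_p^{\rm PC}$, we have $\|P\|_\sigma\le C_d\sqrt n$ with probability at least $1-d2^d/n$.
\end{theorem}

The order is optimal, since every fiber of $P$ has length $\sqrt n$. As in \cite{BV}, the proof is by induction on the order. It also tracks the norm over $s$-sparse vectors and halves the supports in all modes simultaneously. The resulting sum over scales is geometric, so no logarithm survives at $s=n$.

\begin{proposition}[Norm gap]\label{prop:gap}
Suppose $k_p\to\infty$. Then
\[
\mathbb Q_p^{\rm PC}\bigl(\|P\|_\sigma>C_d\sqrt p\bigr)=O_d(1/p),\qquad
\mathbb P_p^{\rm PC}\bigl(\|P\|_\sigma\ge(k_p/2d)^{d/2}\bigr)\longrightarrow1 .
\]
\end{proposition}

\subsection{A reduction without computable thresholds}
The reduction in \cite[Theorem~1]{THZ} must compute a threshold from the approximation factors. The classical Monte Carlo test \cite{Dw} avoids this.

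\begin{theorem}[General reduction]\label{thm:reduction}
Suppose that $\mathbb Q_p$ can be sampled in polynomial time, and that no randomized polynomial-time test strongly distinguishes $\mathbb P_p$ from $\mathbb Q_p$. Let $\widehat\mu_p$ be a polynomial-time statistic such that, for some $r_p,s_p>0$,
\[
\mathbb Q_p(\|\widehat\mu_p\|>r_p)=o(1/\log p),\qquad
\mathbb P_p(\|\widehat\mu_p\|\ge s_p)\longrightarrow1 .
\]
Then every randomized polynomial-time approximator has $\limsup_{p}\gamma_{f,p}r_p/s_p\ge1$.
\end{theorem}

\begin{proof}
By taking the median of $2p+1$ runs, we may assume that \eqref{eq:approx} fails with probability $e^{-\Omega(p)}$. Suppose that $\gamma_{f,p}r_p<s_p$ for all large $p$. Let $F_0$ be the value of $f_p(\widehat\mu_p)$ on the observed data. Let $F_1,\dots,F_M$ be its values on $M=\lceil\log_2p\rceil$ fresh samples from $\mathbb Q_p$. Reject the null when $F_0>\max_{j\ge1}F_j$.

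Under $\mathbb Q_p$, the variables $F_0,\dots,F_M$ are i.i.d., so the rejection probability is at most $1/(M+1)$. Under $\mathbb P_p$, a union bound shows that, with probability tending to one,
\[
F_0\ge s_p/\rho_{f,p}>\zeta_{f,p}r_p\ge\max_{j\ge1}F_j .
\]
The test therefore strongly distinguishes, which is a contradiction.
\end{proof}

\subsection{Computational lower bound for tensor spectral norm}

\begin{theorem}[Polynomial-time lower bound]\label{thm:main}
Fix $d\ge3$, and let $(f_p)$ be a randomized polynomial-time approximator of $\|\cdot\|_s$. If Assumption~\ref{ass:pc} holds for a sequence $k_p\to\infty$, then
\begin{equation}\label{eq:k}
\limsup_{p\to\infty}\gamma_{f,p}\frac{\sqrt p}{k_p^{d/2}}\ge c_d .
\end{equation}
If it holds for every $k_p=o(\sqrt p)$, then
\begin{equation}\label{eq:main}
\limsup_{p\to\infty}\frac{\gamma_{f,p}}{p^{d/4-1/2}}>0 .
\end{equation}
\end{theorem}

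\begin{remark}[Nuclear norm]
Passing to dual norms preserves distortion. Hence \eqref{eq:main} also holds for the efficiently dualizable nuclear-norm approximators of \cite[Corollary~1]{THZ}.
\end{remark}

\section{Polynomial-Threshold Approximators}\label{sec:ptf}

We now drop all hardness assumptions and all restrictions on running time.

\begin{definition}[{\cite[Definition~1]{THZ}}]
A map $f$ has \emph{polynomial-threshold degree at most $D$} if each set $\{T:f(T)>\tau\}$ equals $\{T:q_\tau(T)>0\}$ for some real polynomial $q_\tau$ of degree at most $D$.
\end{definition}

\subsection{An unconditional reduction}
Question~4.2 of \cite{KWB} concerns tests whose errors merely tend to zero. An approximator gives much more, because its polynomial has a fixed sign on a whole norm ball. This lets us bypass the question.

Let $\mathcal F$ be a finite-dimensional Euclidean space carrying a second norm $\|\cdot\|$, and let $Z$ be a standard Gaussian vector in $\mathcal F$. Let $V$ be an independent random vector with finitely many values, each of which satisfies
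\begin{equation}\label{eq:V}
\|V\|_2=1,\qquad\langle T,V\rangle\le\|T\|\quad\text{for all }T\in\mathcal F.
\end{equation}
For $\lambda>0$, the degree-$k$ component of the likelihood ratio of $Z+\lambda V$ with respect to $Z$ is
\[
L_k(T)=\frac{\lambda^k}{k!}\,\E_VH_k(\langle T,V\rangle).
\]

\begin{theorem}[Unconditional reduction]\label{thm:general}
Let $D\ge1$ be an integer, let $r\ge1$, and put $m_k=2\lceil D/k\rceil$. Suppose that
\begin{equation}\label{eq:hyp}
\mathbb P(\|Z\|>r)\le\frac{9^{-D}}{64},\qquad
\|L_k\|_{L^{m_k}}\le15^{-k}\quad(1\le k\le D).
\end{equation}
Then every approximator of $\|\cdot\|$ with polynomial-threshold degree at most $D$ has distortion $\gamma>\lambda/(4r)$.
\end{theorem}

\begin{proof}
Let the approximator have factors $\rho,\zeta$, and suppose that $\gamma=\rho\zeta\le\lambda/(4r)$. In particular, $\lambda\ge4$. Put $h=-q_{\zeta r}$, so that $h(T)\ge0$ exactly when $f(T)\le\zeta r$. By \eqref{eq:approx},
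\begin{equation}\label{eq:sign}
\|T\|\le r\ \Longrightarrow\ h(T)\ge0\ \Longrightarrow\ \|T\|\le\lambda/4 .
\end{equation}
Thus $h$ is not the zero polynomial, and we normalize it so that $\|h\|_{L^1}=1$. We will bound $\E h(Z+\lambda V)$ from both sides.

Gaussian hypercontractivity \cite{OD} gives $\|h\|_{L^4}\le3^{D/2}\|h\|_{L^2}$. Together with $\|h\|_{L^2}\le\|h\|_{L^1}^{1/3}\|h\|_{L^4}^{2/3}$, this yields $\|h\|_{L^2}\le3^D$. By \eqref{eq:sign} and Cauchy--Schwarz,
\[
\E h(Z)=1-2\,\E\max\{-h(Z),0\}\ge1-2\cdot3^D\,\mathbb P(\|Z\|>r)^{1/2}\ge\tfrac34 .
\]

For fixed $V$, the likelihood ratio is
\[
e^{\lambda\langle Z,V\rangle-\lambda^2/2}=\sum_{k\ge0}\frac{\lambda^k}{k!}H_k(\langle Z,V\rangle).
\]
The series converges in $L^2$, and its terms with $k>D$ are orthogonal to $h$. Hence
\[
\E h(Z+\lambda V)=\E h(Z)+\sum_{k=1}^D\E[h(Z)L_k(Z)].
\]
Let $m_k'$ be the exponent conjugate to $m_k$. Interpolating between $L^1$ and $L^2$ gives
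\[
\|h\|_{L^{m_k'}}\le\|h\|_{L^2}^{2/m_k}\le3^{2D/m_k}\le3^k .
\]
By H\"older's inequality and \eqref{eq:hyp},
\[
\E h(Z+\lambda V)\ge\tfrac34-\sum_{k\ge1}5^{-k}=\tfrac12 .
\]

On the other hand, \eqref{eq:V} and \eqref{eq:sign} show that $\langle Z,V\rangle\le\lambda/4$ whenever $h(Z)\ge0$. Therefore
\[
\E h(Z+\lambda V)=\E\bigl[h(Z)e^{\lambda\langle Z,V\rangle-\lambda^2/2}\bigr]\le e^{-\lambda^2/4}\|h\|_{L^1}\le e^{-4},
\]
which is a contradiction.
\end{proof}

\subsection{Higher moments of the low-degree likelihood ratio}
Take $\mathcal F=(\R^n)^{\otimes d}$ with the norm $\|\cdot\|_\sigma$. Let $V=u^{(1)}\otimes\dots\otimes u^{(d)}$, where the factors are independent and uniform on $\{\pm n^{-1/2}\}^n$. Then \eqref{eq:V} holds.

\begin{proposition}[Higher-moment bound]\label{prop:moment}
For every $k\ge1$ and every even $m\ge2$ with $km\le n/4$,
\[
\|L_k\|_{L^m}\le\left(\sqrt e\,\lambda\,n^{-d/4}k^{(d-2)/4}m^{1/4}\right)^k .
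\]
\end{proposition}

For $m=2$, this is the asymmetric form of the calculation in \cite{KWB}. Extending that case by hypercontractivity would give $m^{1/2}$ in place of $m^{1/4}$. The smaller power is what yields the stated dependence on $D$ when $d=3$.

\subsection{Lower bounds}

\begin{theorem}[Unconditional lower bound]\label{thm:ptf}
Fix $d\ge3$. For all integers $p,D\ge1$, every approximator of $\|\cdot\|_s$ on $\operatorname{Sym}^d(\R^p)$ with polynomial-threshold degree at most $D$ satisfies
\[
\gamma_{f,p}\ge c_d\,(p/D)^{d/4-1/2}.
\]
\end{theorem}

\begin{corollary}[Spectral and covering methods]\label{cor:spectral}
Let $\mathcal A(T)$ be a matrix with at most $N$ rows, where $N\ge2$, whose entries are homogeneous polynomials of degree $j\ge1$ in $T$. If $f_p(T)=\|\mathcal A(T)\|_{\rm op}^{1/j}$ is an approximator of $\|\cdot\|_s$, then
\[
\gamma_{f,p}\ge c_d\left(\frac p{j+\log N}\right)^{d/4-1/2}.
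\]
\end{corollary}

The corollary covers unfoldings of $T$ and of its symmetrized powers. Taking $\mathcal A$ block diagonal, it also covers maxima of matrix slices over a fixed net.

\begin{corollary}[Degree needed for constant distortion]\label{cor:constant}
Fix $\gamma\ge2\sqrt{1+4d}$. The least polynomial-threshold degree of an approximator of $\|\cdot\|_s$ with distortion at most $\gamma$ is $\Theta_{d,\gamma}(p)$.
\end{corollary}

\section{Tensor Cut Norm}\label{sec:cut}

For $T\in(\R^p)^{\otimes d}$, let
\[
\|T\|_{\square,d}=p^{-d/2}\max_{I_1,\dots,I_d\subseteq[p]}|T(\mathbf 1_{I_1},\dots,\mathbf 1_{I_d})| .
\]
The classical embedding of $\ell_2^n$ into $\ell_1^{O(n)}$ \cite{FLM,Ka} transfers our bounds to this norm. For a matrix $F\in\{\pm1\}^{p\times n}$ with rows $F_j$, and for $T\in(\R^n)^{\otimes d}$, define
\[
\kappa_F(T)_{j_1,\dots,j_d}=T(F_{j_1},\dots,F_{j_d}).
\]

\begin{lemma}\label{lem:cut}
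There are universal constants $c_0,c>0$ with the following property. If $1\le n\le c_0p$ and $F$ is uniformly random, then with probability at least $1-e^{-cp}$, every $T\in(\R^n)^{\otimes d}$ satisfies
\[
8^{-d}\|T\|_\sigma\le p^{-d/2}\|\kappa_F(T)\|_{\square,d}\le2^d\|T\|_\sigma .
\]
\end{lemma}

\begin{theorem}[Tensor cut-norm lower bounds]\label{thm:cut}
Theorems~\ref{thm:main} and~\ref{thm:ptf} remain true for the norm $\|\cdot\|_{\square,d}$ on $(\R^p)^{\otimes d}$.
\end{theorem}

\section{Discussion}

The logarithmic factor in \eqref{eq:old} can be removed, and the polynomial-threshold bound needs no hypothesis. The two testing models used here leave no further room. Cliques of size $\varepsilon\sqrt p$ can be found in polynomial time for every fixed $\varepsilon>0$ \cite{AKS}. In the spiked model, the signal strength $n^{d/4}D^{-(d-2)/4}$ used below is the order at which degree-$D$ polynomials begin to separate the hypotheses \cite{LDU}. A larger lower bound would thus need different hard instances.

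We do not prove a matching worst-case upper bound for $D=o(p)$. We also do not answer Question~4.2 of \cite{KWB}, since Theorem~\ref{thm:general} uses the validity of the approximator on every input. Finally, it would be interesting to derive \eqref{eq:main} from a worst-case assumption.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:parity}}
Under the null, the entries of the matrices $A^{ab}$, $a<b$, are independent uniform signs, and $A^{ba}=(A^{ab})^\top$. For nonempty $J\subseteq[d]$, define
\[
P_J\bigl((x^{(a)})_{a\in J}\bigr)=\sum_{(i_a)_{a\in J}}\ \prod_{\substack{a,b\in J\\a<b}}A^{ab}_{i_ai_b}\prod_{a\in J}x^{(a)}_{i_a}.
\]
Let $\Lambda_J(s)$ be the supremum of $|P_J|$ over $s$-sparse vectors of length at most one. Thus $\Lambda_J(0)=0$, and $\Lambda_J(s)=\sqrt s$ when $|J|=1$. Put $\ell_s=\log(en/s)\ge1$. We show that, with the stated probability,
\begin{equation}\label{eq:sparse}
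\Lambda_J(s)\le C_d\sqrt s\,\ell_s^{(|J|-1)/2}\qquad\text{for all }J\text{ and all }1\le s\le n .
\end{equation}
The theorem is the case $J=[d]$, $s=n$.

\paragraph{Step 1: one argument is flat.}
Fix $s$, a set $J$ with $|J|\ge2$, and $a\in J$. Let $b=b(J,a)$ be the least element of $J\setminus\{a\}$. Define $\Phi_{J,a}(s)$ in the same way as $\Lambda_J(s)$, with the additional constraint $\|x^{(a)}\|_\infty\le s^{-1/2}$.

Condition on all the matrices except $A^{ab}$ and its transpose. This determines $\Lambda:=\Lambda_{J\setminus\{b\}}(s)$. For fixed admissible vectors,
\[
P_J=\sum_{i,j}A^{ab}_{ij}\,x^{(a)}_ix^{(b)}_jN_{ij},
\]
where the coefficients $N_{ij}$ do not depend on $A^{ab}$.

Fix $j$. For $c\in J\setminus\{a,b\}$, put $\widetilde x^{(c)}_l=A^{bc}_{jl}x^{(c)}_l$. These vectors are still $s$-sparse and have length at most one. For every $z\in\R^n$, the sum $\sum_iz_iN_{ij}$ equals $P_{J\setminus\{b\}}$ evaluated at $z$ in mode $a$ and at $\widetilde x^{(c)}$ in the other modes. Maximizing over unit vectors $z$ supported on $S=\operatorname{supp}x^{(a)}$ gives $\sum_{i\in S}N_{ij}^2\le\Lambda^2$. Therefore
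\[
\sum_{i,j}\bigl(x^{(a)}_ix^{(b)}_jN_{ij}\bigr)^2\le\frac1s\sum_j(x^{(b)}_j)^2\sum_{i\in S}N_{ij}^2\le\frac{\Lambda^2}s .
\]
By Hoeffding's inequality, the conditional probability that $|P_J|>\Lambda\sqrt{(6d+4)\ell_s}$ is at most $2e^{-(3d+2)s\ell_s}$.

Now choose a set of $s$ coordinates in each mode. By linearity, $x^{(a)}$ may be restricted to vectors with entries $\pm s^{-1/2}$ on its set. Restrict each of the other vectors to a $1/2$-net, at a total cost of a factor at most $2^{d-1}$. Including the choice of the sets, there are at most $(5en/s)^{ds}\le e^{3ds\ell_s}$ tuples. Hence
\begin{equation}\label{eq:flat}
\Phi_{J,a}(s)\le2^{d-1}\sqrt{(6d+4)\ell_s}\;\Lambda_{J\setminus\{b\}}(s),
\end{equation}
except with probability at most $2e^{-2s\ell_s}$. Since $s\ell_s$ is increasing on $[1,n]$, this probability is at most $2(en)^{-2}\le n^{-2}$. There are at most $d2^dn$ triples $(J,a,s)$, so \eqref{eq:flat} holds for all of them with probability at least $1-d2^d/n$. We work on this event.

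\paragraph{Step 2: halving the supports.}
Splitting vectors by support size is a standard device for random matrices; see, for example, \cite{ALPT}. Let each $x^{(a)}$ be $s$-sparse with length at most one. Write $x^{(a)}=y^{(a)}+z^{(a)}$, where $y^{(a)}$ keeps the $\lfloor s/2\rfloor$ entries of largest absolute value. Then
\[
\|z^{(a)}\|_\infty\le(\lfloor s/2\rfloor+1)^{-1/2}\le\sqrt{2/s}.
\]
Replace $x^{(a)}$ by $y^{(a)}$, one mode at a time. The replacement in mode $a$ changes $P_J$ by at most $\sqrt2\,\Phi_{J,a}(s)$. Consequently,
\begin{equation}\label{eq:rec}
\Lambda_J(s)\le\Lambda_J(\lfloor s/2\rfloor)+\sqrt2\sum_{a\in J}\Phi_{J,a}(s).
\end{equation}

We prove \eqref{eq:sparse} by induction on $|J|$, the case $|J|=1$ being known. Let $s_i=\lfloor s/2^i\rfloor$. Whenever $s_i\ge1$, we have $s_i\ge s/2^{i+1}$, and so $\ell_{s_i}\le(i+2)\ell_s$. Iterate \eqref{eq:rec}, and insert \eqref{eq:flat} and the induction hypothesis. For a constant $C_d'$, this gives
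\[
\Lambda_J(s)\le C_d'\sum_{i:\,s_i\ge1}\sqrt{s_i}\,\ell_{s_i}^{(|J|-1)/2}
\le C_d'\sqrt s\,\ell_s^{(|J|-1)/2}\sum_{i\ge0}2^{-i/2}(i+2)^{d/2}.
\]
The series converges and there are fewer than $d$ induction steps, which proves \eqref{eq:sparse}.\qed

\subsection{Proofs of Proposition~\ref{prop:gap} and Theorem~\ref{thm:main}}
The null bound is Theorem~\ref{thm:parity}. Under the alternative, let $S_a$ be the part of the clique in block $a$. Its size is hypergeometric, with mean $(1-o(1))k_p/d$ and variance at most $k_p$. By Chebyshev's inequality, $|S_a|\ge k_p/(2d)$ for every $a$ with probability tending to one. The tensor $P$ equals $1$ on $S_1\times\dots\times S_d$. Evaluating it at the normalized indicators of these sets gives
\[
\|P\|_\sigma\ge\prod_a|S_a|^{1/2}\ge(k_p/2d)^{d/2}.
\]
This proves Proposition~\ref{prop:gap}.

By \eqref{eq:iota}, Theorem~\ref{thm:reduction} applies to $\widehat\mu_p=\iota(P)$ with $r_p=C_d\sqrt p$ and $s_p=c_dk_p^{d/2}$. This gives \eqref{eq:k}.

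Suppose that \eqref{eq:main} fails, so that $\varepsilon_p:=\gamma_{f,p}/p^{d/4-1/2}\to0$. For large $p$, put $k_p=\lceil\varepsilon_p^{1/d}\sqrt p\,\rceil$. Then $k_p=o(\sqrt p)$, and $k_p\ge p^{1/4}$ because $\gamma_{f,p}\ge1$. But
\[
\gamma_{f,p}\sqrt p\,/k_p^{d/2}\le\varepsilon_p^{1/2}\longrightarrow0,
\]
which contradicts \eqref{eq:k}.\qed

\subsection{Proof of Proposition~\ref{prop:moment}}
Let $V_1,\dots,V_m$ be independent copies of $V$. For real $t_1,\dots,t_m$,
\[
\E_Z\prod_{a=1}^m e^{t_a\langle Z,V_a\rangle-t_a^2/2}=\exp\Bigl(\sum_{a<b}t_at_b\langle V_a,V_b\rangle\Bigr).
\]
Let $u_1,\dots,u_m$ be independent and uniform on $\{\pm n^{-1/2}\}^n$. For an array $\alpha=(\alpha_{ab})_{a<b}$ of nonnegative integers, put
\[
\alpha!=\prod_{a<b}\alpha_{ab}!,\qquad w(\alpha)=\E\prod_{a<b}\langle u_a,u_b\rangle^{\alpha_{ab}} .
\]
View $\alpha$ as a multigraph on $[m]$, and let $\mathcal R$ be the set of $k$-regular arrays. Each of these has $km/2$ edges. Compare the coefficients of $t_1^k\cdots t_m^k$ in the first identity and average over the $V_a$. Since the $d$ modes are independent,
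\begin{equation}\label{eq:replica}
\E L_k(Z)^m=\lambda^{km}\sum_{\alpha\in\mathcal R}\frac{w(\alpha)^d}{\alpha!}.
\end{equation}
Expanding the inner products shows that $w(\alpha)\ge0$ for every $\alpha$, because a monomial in independent signs has mean $0$ or $1$. We bound $d-1$ of the factors $w(\alpha)$ uniformly, and use the last one to control the sum.

\paragraph{The uniform bound.}
For a unit vector $v$ and an integer $j\ge1$, Khintchine's inequality gives $\E|\langle u_a,v\rangle|^j\le(j/n)^{j/2}$. Fix $\alpha\in\mathcal R$ and let $j_a=\sum_{b>a}\alpha_{ab}\le k$. By H\"older's inequality, for any fixed $u_{a+1},\dots,u_m$,
\[
\E_{u_a}\prod_{b>a}|\langle u_a,u_b\rangle|^{\alpha_{ab}}\le(k/n)^{j_a/2}.
\]
Integrate over $u_1,u_2,\dots$ in this order. Since $\sum_aj_a=km/2$,
\begin{equation}\label{eq:w}
w(\alpha)\le(k/n)^{km/4}.
\end{equation}

\paragraph{The sum.}
Let $t=\sqrt{kn/m}$ and $y=tm/n=\sqrt{km/n}\le1/2$. Let $S$ be a sum of $m$ independent uniform signs. All the $w(\alpha)$ are nonnegative, and the $n$ coordinates are independent, so
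\[
t^{km/2}\sum_{\alpha\in\mathcal R}\frac{w(\alpha)}{\alpha!}
\le\E\exp\Bigl(t\sum_{a<b}\langle u_a,u_b\rangle\Bigr)
=\Bigl[\E e^{t(S^2-m)/(2n)}\Bigr]^n .
\]
If $g$ is an independent standard Gaussian variable, then
\[
\E e^{tS^2/(2n)}=\E e^{\sqrt{t/n}\,gS}\le\E e^{yg^2/2}=(1-y)^{-1/2}\le e^{(y+y^2)/2}.
\]
The bracket is therefore at most $e^{y^2/2}$. Since $ny^2=km$,
\begin{equation}\label{eq:sum}
\sum_{\alpha\in\mathcal R}\frac{w(\alpha)}{\alpha!}\le e^{km/2}\Bigl(\frac m{kn}\Bigr)^{km/4}.
\end{equation}

Substituting \eqref{eq:w} and \eqref{eq:sum} into \eqref{eq:replica} gives
\[
\E L_k(Z)^m\le\lambda^{km}e^{km/2}\bigl(k^{d-2}m/n^d\bigr)^{km/4}.
\]
As $m$ is even, taking $m$th roots completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:ptf}}
We first show that every approximator of $\|\cdot\|_\sigma$ on $(\R^n)^{\otimes d}$ with polynomial-threshold degree at most $D$ satisfies
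\begin{equation}\label{eq:asym}
\gamma\ge c_d\,(n/D)^{(d-2)/4}.
\end{equation}
Since $\gamma\ge1$, we may assume that $D\le n/16$. We check the two conditions in \eqref{eq:hyp}.

Taking a $1/2$-net in each mode gives
\[
\mathbb P(\|Z\|_\sigma>r)\le2\cdot5^{dn}\exp\bigl(-r^2/(2\cdot4^d)\bigr).
\]
Hence the first condition holds with $r=C_d\sqrt n\ge1$.

Put $\lambda=n^{d/4}D^{-(d-2)/4}/36$. For $k\le D$, we have $km_k\le4D\le n/4$. Since $d\ge3$, we also have $k^{d-2}m_k\le4Dk^{d-3}\le4D^{d-2}$. Proposition~\ref{prop:moment} now gives
\[
\|L_k\|_{L^{m_k}}\le(\sqrt{2e}/36)^k\le15^{-k}.
\]
Theorem~\ref{thm:general} yields $\gamma>\lambda/(4r)$, which is \eqref{eq:asym}.

Finally, let $f_p$ be as in the theorem. We may assume $p\ge d$, so that $n=\lfloor p/d\rfloor\ge p/(2d)$. By \eqref{eq:iota}, the map $T\mapsto d^{d/2}f_p(\iota(T))$ approximates $\|\cdot\|_\sigma$ with distortion $\gamma_{f,p}$. Its polynomial-threshold degree is at most $D$ because $\iota$ is linear. Now apply \eqref{eq:asym}.\qed

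\subsection{Proofs of Corollaries~\ref{cor:spectral} and~\ref{cor:constant}}
For Corollary~\ref{cor:spectral}, let $t=\lceil(\log N)/j\rceil$ and define
\[
g(T)=\Bigl(\operatorname{tr}\bigl[(\mathcal A(T)\mathcal A(T)^\top)^t\bigr]\Bigr)^{1/(2tj)}.
\]
Then $f_p\le g\le N^{1/(2tj)}f_p\le\sqrt e\,f_p$. The function $g^{2tj}$ is a polynomial of degree at most $2tj\le2(j+\log N)$. Applying Theorem~\ref{thm:ptf} to $g$ proves the corollary.

The lower bound in Corollary~\ref{cor:constant} follows from Theorem~\ref{thm:ptf}. For the upper bound, let $\mathcal N$ be a $1/(2d)$-net of the unit sphere with $|\mathcal N|\le(1+4d)^p$. Banach's theorem states that $\|T\|_\sigma=\|T\|_s$ for symmetric $T$. Hence $x\mapsto\langle T,x^{\otimes d}\rangle$ is $d\|T\|_s$-Lipschitz on the sphere, and its largest absolute value on $\mathcal N$ is at least $\|T\|_s/2$. It follows that
\[
\tfrac12\|T\|_s\le\Bigl(\sum_{x\in\mathcal N}\langle T,x^{\otimes d}\rangle^{2p}\Bigr)^{1/(2p)}\le\sqrt{1+4d}\,\|T\|_s .
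\]
The middle expression has polynomial-threshold degree at most $2p$.\qed

\subsection{Proofs of Lemma~\ref{lem:cut} and Theorem~\ref{thm:cut}}
Let $\psi(v)=\|Fv\|_1/p$. For a fixed unit vector $v$, the variables $|\langle F_j,v\rangle|$ are independent and uniformly sub-Gaussian. Their second moment is $1$ and their fourth moment is at most $3$, so their mean lies in $[3^{-1/2},1]$. Thus $\psi(v)\in[1/2,3/2]$, except with probability at most $2e^{-c'p}$ for a universal $c'>0$.

If $c_0$ is small enough, this holds on a $1/8$-net of size at most $17^n$ with probability at least $1-e^{-cp}$. Since $\psi$ is a seminorm, on the whole sphere we then have
\[
\psi\le\frac{3/2}{1-1/8}\le2,\qquad\psi\ge\frac12-\frac28=\frac14 .
\]

The function $\psi$ is the support function of the convex set $p^{-1}F^\top[-1,1]^p$. This set therefore lies between the Euclidean balls of radii $1/4$ and $2$. Let $M$ be the maximum of $|\kappa_F(T)(y^{(1)},\dots,y^{(d)})|$ over $y^{(a)}\in[-1,1]^p$. Since
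\[
\kappa_F(T)(y^{(1)},\dots,y^{(d)})=T(F^\top y^{(1)},\dots,F^\top y^{(d)}),
\]
we obtain $4^{-d}\|T\|_\sigma\le p^{-d}M\le2^d\|T\|_\sigma$. The maximum $M$ is attained at sign vectors, each of which is a difference of two indicators. Hence $2^{-d}M\le p^{d/2}\|\kappa_F(T)\|_{\square,d}\le M$, which proves the lemma.

For Theorem~\ref{thm:cut}, we may assume that $p$ is large. Let $n=\lfloor p\min\{c_0,1/d\}\rfloor$, and form $P$ from $d$ disjoint blocks of this size. The proof of Proposition~\ref{prop:gap} still applies, with $(k_p/2d)^{d/2}$ replaced by $c_dk_p^{d/2}$. Append an independent $F$ to the data under both hypotheses. This preserves hardness, because a test can draw $F$ itself. By Lemma~\ref{lem:cut}, Theorem~\ref{thm:reduction} applies to $\widehat\mu_p=\kappa_F(P)$ with $s_p/r_p\ge c_dk_p^{d/2}/\sqrt p$. This gives \eqref{eq:k}, and \eqref{eq:main} follows as before.

For the polynomial-threshold bound, fix any $F$ that satisfies the conclusion of the lemma. The map $T\mapsto p^{-d/2}f_p(\kappa_F(T))$ approximates $\|\cdot\|_\sigma$ with distortion at most $16^d\gamma_{f,p}$. It has polynomial-threshold degree at most $D$ because $\kappa_F$ is linear. The claim follows from \eqref{eq:asym}.\qed

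\end{document}
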